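# Collapsing Log-Linearly Interpolated Backoff Language Models Takes One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Heafield et al. (2016) that the normalized log-linear interpolation of backoff language models is an efficiently computable backoff model on the union of their $n$-grams. As in that work, the weights are arbitrary real numbers and substrings of seen $n$-grams are assumed to be seen. The proof rests on one identity: lengthening a context reweights only the words seen after it, up to a constant that restores total mass one. That constant is the backoff weight. The identity replaces a lemma on unseen contexts, an inductive calculation, and a recurrence for normalizing factors. For models with positive probabilities, it also builds the combined model in a number of operations linear in the total number of input $n$-grams. Exactness and the original recurrence extend by continuity to zeros in positively weighted models, provided no normalizing factor vanishes.

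## 1 Introduction

Log-linear interpolation (Klakow, 1998) turns language models $p_1,\dots,p_k$ and real weights $\lambda_1,\dots,\lambda_k$ into the distribution

$$p_{LL}(x\mid h)=\frac{\prod_i p_i(x\mid h)^{\lambda_i}}{Z(h)} \tag{1}$$

Here $h$ is a context, $x$ is a word in the combined vocabulary $V$, and $Z(h)$ is the sum of the numerator over $x\in V$. That sum is too expensive to evaluate for each query. Heafield et al. (2016) showed that it can be avoided when the components are backoff models, because $p_{LL}$ is then a backoff model too and can be tabulated in advance. This paper proves their theorem without calculating $Z$.

Write $h'$ for $h$ with its first word removed. A *backoff model* (Katz, 1987) on a finite set $S$ of seen $n$-grams consists of positive values $p(x\mid h)$ and $b(h)$ such that

- **(B1)** $p(x\mid h)=b(h)\,p(x\mid h')$ whenever $hx\notin S$;
- **(B2)** $b(h)=1$ whenever $h$ is nonempty and $h\notin S$.

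Such a model is stored as a table indexed by $S$. A query applies (B1) until it reaches a stored probability, using (B2) for missing backoffs. Each step is an equality, so any model satisfying (B1) and (B2) is reproduced exactly by its table.

To treat unigrams like other $n$-grams, we let the empty context $\epsilon$ back off to a dummy context $\epsilon'$ in which every component, and hence $p_{LL}$, is uniform: $p(x\mid\epsilon')=1/|V|$. Setting $b_i(\epsilon)=|V|\,p_i(\texttt{<unk>})$ then gives the unknown word probability to every word outside the vocabulary of $p_i$.

Throughout, $p_i$ is a backoff model on $S_i$, and $S=\bigcup_i S_i$. Following Heafield et al. (2016, footnote 2), each $S_i$ contains the nonempty substrings of its members, so $S$ does too. The components may differ in order and vocabulary, and they need not sum to one over $V$. Contexts may also contain a sentence-start marker that is never predicted. Positivity makes (1) meaningful for all real weights; zeros are treated in §3.3.

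## 2 Related Work

The theorem is due to Heafield et al. (2016), who proved it against a contrary claim by Hsu (2007). They define the combined backoff through the quotient $Z(h')/Z(h)$ and then make three calculations. Their Lemma 1 shows that this backoff is 1 for unseen contexts. Their Theorem 2 checks queries by induction, exchanging one normalizing factor for another at each step. Their Theorem 3, building on Whittaker and Klakow (2002), derives a recurrence for $Z$. We use none of these results, and we recover their formulas in §3.2.

Recurrences for normalizing factors also appear in maximum entropy training (Wu and Khudanpur, 2000) and in minimum discrimination information adaptation (Federico, 1999; Huang et al., 2020). The closest later argument we know is that of Huang et al. (2020), who rescale one backoff model by sparse $n$-gram factors. They too compute $Z$ by dynamic programming and then express the backoff through $Z(h')/Z(h)$.

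Our ingredients are familiar. Katz (1987) chooses backoff weights by requiring total mass one. Zhai and Lafferty (2001) divide a seen word's probability by its backed-off probability to make retrieval scores sparse, and we use the same ratio. Its logarithm plays the role of a feature weight in a maximum entropy $n$-gram model, and such models are known to admit a backoff form (Wu, 2002). What we add is that this ratio yields exactness and efficient normalization of $p_{LL}$ from a single calculation.

## 3 Offline Interpolation

For each component, compare the probability of a word with what backing off would have given it:

$$r_i(hx)=\frac{p_i(x\mid h)}{b_i(h)\,p_i(x\mid h')} \tag{2}$$

By (B1), $r_i(hx)=1$ unless $hx\in S_i$. Therefore the combined ratio

$$r(hx)=\prod_i r_i(hx)^{\lambda_i} \tag{3}$$

equals 1 unless $x$ belongs to $s(h)=\{x\in V: hx\in S\}$.

**Theorem 1.** *Let each $p_i$ be a positive backoff model on a substring-closed set $S_i$. For any real weights, $p_{LL}$ is a backoff model on $S=\bigcup_i S_i$. For every context $h$ and word $x$, its probabilities and backoffs satisfy*

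$$p_{LL}(x\mid h)=b_{LL}(h)\,r(hx)\,p_{LL}(x\mid h') \tag{4}$$

$$\frac{1}{b_{LL}(h)}=1+\sum_{y\in s(h)}\bigl(r(hy)-1\bigr)\,p_{LL}(y\mid h') \tag{5}$$

*Proof.* Fix $h$. Up to positive factors that do not depend on $x$,

$$p_{LL}(x\mid h)\;\propto\;\prod_i\bigl(r_i(hx)\,p_i(x\mid h')\bigr)^{\lambda_i}\;\propto\; r(hx)\,p_{LL}(x\mid h')$$

Define $b_{LL}(h)$ to be the constant of proportionality, which gives (4). Summing (4) over $x$ gives (5), because both distributions sum to one and $r(hx)=1$ outside $s(h)$.

If $hx\notin S$, then $r(hx)=1$, so (4) is (B1). If $h\notin S$ is nonempty, then $s(h)$ is empty by substring closure, so (5) is (B2). $\square$

### 3.1 Building the Model

Equations (4) and (5) are also the algorithm. We count each arithmetic operation, real power, or table access by $n$-gram as one operation.

**Theorem 2.** *Under the assumptions of Theorem 1, the table of $p_{LL}$ can be computed from the component tables in $O(\sum_i|S_i|)$ operations.*

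*Proof.* First read each component once. For $hx\in S_i$, substring closure puts the three values in (2) in that component's own table, apart from the known constants used when $h=\epsilon$. Multiply $r_i(hx)^{\lambda_i}$ into an entry for $hx$, initialized to 1 and listed under $h$. This produces every nonempty $s(h)$ and its ratios $r(hx)$ in $O(\sum_i|S_i|)$ operations.

Then visit the contexts with nonempty $s(h)$, shortest first. For $x\in s(h)$, the value $p_{LL}(x\mid h')$ is available: it is $1/|V|$ if $h=\epsilon$, and otherwise $h'x\in S$ was processed earlier. Evaluate (5), then evaluate (4) for each $x\in s(h)$. This takes $O(|s(h)|)$ operations per context and $O(|S|)$ in total. All remaining backoffs are 1 by (5). $\square$

Theorems 1 and 2 complete the proof of exact and efficient collapse. No component is ever queried about an $n$-gram it has not seen. By comparison, the merge step described by Heafield et al. (2016, §4.2.1) records how far each of the $k$ components backs off for each $n$-gram in the union, which amounts to $k|S|$ values. Our count $\sum_i|S_i|$ is never larger, and it is close to $|S|$ when the components overlap little. This compares operation counts in exact arithmetic; we have not measured an implementation.

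### 3.2 Recovering the Normalizing Factors

The construction does not need $Z$, but the original formulas follow from it. Let

$$u(x\mid h)=\prod_i p_i(x\mid h)^{\lambda_i}=Z(h)\,p_{LL}(x\mid h),\qquad B(h)=\prod_i b_i(h)^{\lambda_i}$$

Definitions (2) and (3) say that $u(x\mid h)=B(h)\,r(hx)\,u(x\mid h')$. Comparing with (4),

$$b_{LL}(h)=B(h)\,\frac{Z(h')}{Z(h)} \tag{6}$$

This is Equation 2 of Heafield et al. (2016). Our table is therefore identical to theirs, and Theorem 1 gives their Lemma 1 and Theorem 2. Multiplying (5) by $B(h)Z(h')$ gives

$$Z(h)=B(h)Z(h')+\sum_{x\in s(h)}\bigl(u(x\mid h)-B(h)\,u(x\mid h')\bigr) \tag{7}$$

which is the recurrence in their Theorem 3.

### 3.3 Zero Probabilities

Suppose components with positive weight are allowed to store zeros, and $Z(h)>0$ for every $h$, so that (1) is still defined. Replace each stored zero by $\delta>0$. Theorem 1 applies to the perturbed components, since it does not require them to be normalized.

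Each $p_i(x\mid h)$ is a finite product of stored values, so $u$, $B$, and $Z$ are continuous as $\delta\to0$. Hence (B1), (B2), and (7) hold in the limit, with $b_{LL}$ given by (6), and the collapse remains exact.

The ratios (2) may now be undefined, so the algorithm of Theorem 2 does not apply. Instead, evaluate all $k$ components on $S$, shortest $n$-grams first, and apply (7), (1), and (6). This takes $O(k|S|)$ operations, as in the original construction.

## 4 Example

Heafield et al. (2016, Table 2) use the two components in Table 1 to show that linear interpolation cannot be collapsed exactly. We combine them log-linearly with $\lambda_1=\lambda_2=1$.

| | $p_1$ | $p_2$ | $p_{LL}$ |
|---|---|---|---|
| $p(A)$ | 0.4 | 0.2 | 8/32 |
| $p(B)$ | 0.3 | 0.3 | 9/32 |
| $p(C)$ | 0.3 | 0.5 | 15/32 |
| $p(C\mid A)$ | 0.4 | 0.8 | 280/331 |
| $b(A)$ | 6/7 | 0.4 | 96/331 |
| $r(A\,C)$ | 14/9 | 4 | 56/9 |

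*Table 1: Two backoff models and their log-linear interpolation. The ratios in the last row multiply.*

The only seen bigram is $A\,C$, so the sum in (5) has one term:

$$\frac{1}{b_{LL}(A)}=1+\Bigl(\frac{56}{9}-1\Bigr)\frac{15}{32}=\frac{331}{96}$$

By (4), the words $A$, $B$, and $C$ have probabilities $24/331$, $27/331$, and $280/331$ after $A$. Multiplying the components directly gives $24/875$, $27/875$, and $280/875$, which normalize to the same values.

## 5 Conclusion

A positive backoff model passes from one context to a longer one by multiplying a few words by ratios and all words by a constant. Log-linear interpolation takes a weighted product of the ratios, and normalization determines the constant. For substring-closed models, this gives the backoff rule, the unit backoff of unseen contexts, and a construction linear in the size of the input.
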